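# The Numerics of Degenerate Games: Consensus Optimization without an Invertible Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

Mescheder, Nowozin and Geiger proved that consensus optimization converges locally to a Nash equilibrium of a zero-sum game if the Jacobian of the gradient vector field is invertible. We remove this hypothesis without replacing it by monotonicity or an error bound. The unmodified algorithm converges at all isolated equilibria with a given Jacobian if and only if the kernel of that Jacobian belongs to one player. After a one-line modification it is locally convergent, with a rate, at every local Nash equilibrium of every analytic zero-sum game. No continuous memoryless rule based on finitely many derivatives achieves this for all $C^\infty$ games. Finally, a randomized variant handles analytic general-sum games and has only exact local Nash equilibria as limits, again with no nondegeneracy assumption.

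## 1 Introduction

Training a Generative Adversarial Network (GAN) amounts to searching for a Nash equilibrium of a nonconvex game. Simultaneous gradient ascent can fail at this task even when started next to a solution. Mescheder et al. [1] traced the failure to the spectrum of the Jacobian and proposed *consensus optimization* as a remedy. Their main result, Corollary 8, is local convergence at local Nash equilibria of zero-sum games.

The proof of that corollary needs an invertible Jacobian, through their Lemma 7, although its statement omits the assumption. Overparameterized models typically violate it. Later analyses allow a singular Jacobian when its kernel is tangent to a manifold of equilibria [2, 3, 4], so that linearization still decides stability. Here we study equilibria at which linearization decides nothing.

We make the following contributions:

- We prove convergence of the unmodified algorithm whenever the flat directions of one player carry less than half of the squared gradient, provided the game is analytic or the equilibrium is isolated. The constant one half is optimal. This determines exactly the Jacobians for which the result of [1] holds at isolated equilibria.
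- We give a modification, using no additional derivatives, that works at all local Nash equilibria of analytic zero-sum games. We show that analyticity cannot be weakened to smoothness.
- We show that one random probe per iteration extends convergence to general-sum games and excludes all non-Nash limits.

All proofs are collected in the supplementary material at the end.

## 2 Background

This section fixes notation and describes the kernel of the Jacobian at an equilibrium.

### 2.1 Smooth Two-Player Games

Let $x=(\phi,\theta)\in\mathbb R^n$ and $f\in C^2$. Player 1 maximizes $f$ over $\phi$, and player 2 minimizes it over $\theta$. The gradient vector field is
$$v=\Sigma\nabla f,\qquad \Sigma=\operatorname{diag}(I,-I).$$
Its zeros are the *stationary points*. A point $\bar x$ is a *local Nash equilibrium* if no small unilateral deviation is profitable. It is *strict* if every small nonzero unilateral deviation loses, and *isolated* if it is an isolated stationary point. "Analytic" always means real-analytic.

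At a local Nash equilibrium, $J=v'(\bar x)$ satisfies $J+J^\top\preceq0$. Let $K=\ker J$ and $W=K^\perp$. The *flat directions* $K_i$ of player $i$ are the vectors of $K$ supported on that player's coordinates.

**Lemma 1.** *We have $K=\ker J^\top=K_1\oplus K_2$. The space $W$ is invariant under $\Sigma$, $J$ and $J^\top$, and $J$ is invertible on $W$.*

### 2.2 Consensus Optimization

Put $L=\frac12\|v\|^2$, so that $\nabla L=v'^\top v$. Consensus optimization iterates
$$F(x)=x+h\bigl(v(x)-\gamma\nabla L(x)\bigr).$$
Our deterministic convergence results allow every $\gamma>0$ and every step size
$$0<h<\frac{\gamma}{(1+\gamma\|J\|)^2}.\tag{1}$$

We call an iteration *locally convergent at* $\bar x$ if, for every neighborhood $U$ of $\bar x$, all orbits starting sufficiently close to $\bar x$ stay in $U$ and converge to a stationary point. For isolated $\bar x$ the limit is $\bar x$, and this is asymptotic stability. For nonisolated $\bar x$ one cannot demand the limit $\bar x$, because the other stationary points are fixed.

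## 3 Convergence Theory

In place of the spectral criterion used in [1], we start from a standard descent criterion. Its second part goes back to Łojasiewicz [5], and in discrete time to [6, 7].

**Proposition 2.** *Let $V\ge0$ be $C^1$ near $\bar x$, with $V(\bar x)=0$. Suppose that near $\bar x$, for constants $c,C>0$,*
$$V(F(x))\le V(x)-c\|\nabla V(x)\|^2,\qquad \|F(x)-x\|\le C\|\nabla V(x)\|,\qquad \|v(x)\|^2\le CV(x).$$

*(a) If $\bar x$ is an isolated critical point of $V$, it is asymptotically stable.*

*(b) If $\|\nabla V\|\ge c'V^\mu$ near $\bar x$, with $c'>0$ and $\mu\in[\frac12,1)$, then $F$ is locally convergent and $V$ vanishes at the limit $x_\infty$. Convergence is linear if $\mu=\frac12$. Otherwise, with $a=(1-\mu)/(2\mu-1)$,*
$$\|x_k-x_\infty\|=O(k^{-a}),\qquad \|v(x_k)\|^2=O(k^{-1-2a}).\tag{2}$$

Łojasiewicz's gradient inequality [5] states that every analytic $V$ satisfies the hypothesis of (b). The difficulty in a game is to find $V$. At a degenerate equilibrium, none of $f$, $L$ and the distance to $\bar x$ need decrease.

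We use a Lyapunov–Schmidt reduction. Normalize $\bar x=0$ and $f(0)=0$. By Lemma 1 and the implicit function theorem, there is a local $C^1$ map $\omega:K\to W$ with
$$\nabla f(z+\omega(z))\in K,\qquad \omega(0)=0,\qquad \omega'(0)=0.$$
Define the *reduced game* on $K_1\oplus K_2$ by $\hat f(z)=f(z+\omega(z))$. Then $\nabla\hat f(z)=\nabla f(z+\omega(z))$, so $\hat f\in C^2$ and $\nabla^2\hat f(0)=0$. Both $\omega$ and $\hat f$ are analytic if $f$ is.

The correction $\omega$ moves both players, and neither player's Hessian need be definite. The equilibrium property nevertheless survives.

**Lemma 3.** *If $0$ is a local Nash equilibrium of $f$, it is one of $\hat f$. Strictness is also inherited.*

Let $P_i$ be the orthogonal projection onto $K_i$, and define
$$\kappa_i=\inf\bigl\{t\ge0:\ \|P_iv\|^2\le t\|v\|^2\text{ on some neighborhood of }\bar x\bigr\},\qquad \kappa=\min\{\kappa_1,\kappa_2\}.$$

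**Lemma 4.** *If $0$ is a local Nash equilibrium and $\kappa_1<\frac12$, then $0$ is a local minimum of $\hat f$ on all of $K$.*

This supplies the Lyapunov function for the unmodified algorithm.

**Theorem 5.** *Let $\bar x$ be a local Nash equilibrium of a $C^2$ zero-sum game, and run consensus optimization with (1).*

*(a) If $\kappa<\frac12$ and $\bar x$ is isolated, then $\bar x$ is asymptotically stable.*

*(b) If $\kappa<\frac12$ and $f$ is analytic, the iteration is locally convergent and satisfies (2) for some $a>0$. If $\bar x$ is also strict, the limit is $\bar x$.*

*(c) If the error bound $\operatorname{dist}(x,v^{-1}(0))\le C\|v(x)\|$ holds near $\bar x$, then $\kappa=0$ and the iteration is locally convergent at a linear rate.*

Part (c) recovers the known cases: an invertible Jacobian, and a manifold of stationary points with tangent space $K$. Parts (a) and (b) apply, in particular, whenever one player has no flat direction. The other player may then be arbitrarily degenerate.

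**Proposition 6.** *Each of the following holds for some polynomial zero-sum game with a Nash equilibrium at which consensus optimization is not locally convergent for any $\gamma,h>0$.*

*(a) The equilibrium is strict and isolated, and its Jacobian is any prescribed equilibrium Jacobian with $K_1\ne\{0\}$ and $K_2\ne\{0\}$.*

*(b) The equilibrium has $\kappa\le t$, for any prescribed $t>\frac12$.*

Theorem 5(a) and Proposition 6(a) together give the exact replacement for invertibility.

**Corollary 7.** *Fix an equilibrium Jacobian $J$ and parameters satisfying (1). Consensus optimization is asymptotically stable at every isolated local Nash equilibrium with Jacobian $J$ if and only if $K_1=\{0\}$ or $K_2=\{0\}$.*

## 4 Damped Consensus Optimization

We now treat equilibria at which both players are degenerate.

### 4.1 Derivation

The basic obstacle is the planar game
$$p(\phi,\theta)=-\operatorname{Re}(\phi+i\theta)^6.\tag{3}$$
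Its only stationary point is the origin, which is a strict Nash equilibrium. It defeats the whole family of preconditioned iterations considered in [1].

**Proposition 8.** *In the game (3), no iteration $x\mapsto x+hA(x)v(x)$ with $h>0$, $A$ continuous and $A(0)$ invertible is locally convergent at $0$.*

One could discard $v$ and minimize $L$. Proposition 2 shows that this is locally convergent in analytic games, but it makes every isolated stationary point attractive. Instead we reduce the weight of $v$ only where $\nabla L$ is small compared with $v$. Fix any $\delta>0$.

> **Algorithm 1: Damped consensus optimization**
>
> Repeat while $v(x)\neq0$:
>
> 1. $\alpha\gets\min\bigl\{1,\ \|\nabla L(x)\|^2/(\delta^2\|v(x)\|^2)\bigr\}$
> 2. $x\gets x+h\bigl(\alpha v(x)-\gamma\nabla L(x)\bigr)$

Wherever the smallest singular value of $v'$ exceeds $\delta$, this is exactly consensus optimization. Unstable stationary points of that kind therefore remain unstable.

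### 4.2 Convergence

**Theorem 9.** *Let $\bar x$ be any local Nash equilibrium of an analytic zero-sum game. For all $\gamma,\delta>0$ and all $h$ satisfying (1), Algorithm 1 is locally convergent at $\bar x$ and satisfies (2) for some $a>0$. The rate is linear if $J$ is invertible.*

The step size does not depend on $\delta$, so $\delta$ may be arbitrarily small.

For one player, gradient descent is locally convergent at every $C^2$ local minimum that is an isolated critical point. For two players, even infinite differentiability is insufficient. Write $j^mf=(\nabla f,\dots,\nabla^mf)$. A *memoryless rule* is an iteration
$$x\mapsto x+h\Phi(j^mf(x))$$
that fixes stationary points, where $\Phi$ is continuous wherever its first argument is nonzero. Examples are Algorithm 1, consensus optimization and gradient descent on $L$.

**Theorem 10.** *For every memoryless rule there is a $C^\infty$ zero-sum game on $\mathbb R^2$ whose only stationary point is a strict Nash equilibrium, and at which the rule is not locally convergent for any $h>0$.*

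### 4.3 Selecting Nash Equilibria

Near a nonisolated equilibrium, the limit in Theorem 9 may be a stationary point that is not Nash. We remove this possibility by also penalizing gains from finite deviations.

Consider $N$ players with blocks $x=(x^1,\dots,x^N)$ and arbitrary analytic utilities $f_i:\mathbb R^n\to\mathbb R$. Put $v=(\nabla_{x^i}f_i)_i$ and $L=\frac12\|v\|^2$. Call $x$ an *$r$-equilibrium* if no player can gain by moving a distance at most $r$. A point is a local Nash equilibrium exactly when it is an $r$-equilibrium for all small $r>0$. Define
$$G(x,\xi)=\frac12\sum_{i=1}^N\max\bigl\{0,\ f_i(x^i+\xi^i,x^{-i})-f_i(x)\bigr\}^2.$$

> **Algorithm 2: Consensus optimization with probes**
>
> For $k=0,1,\dots$, using fresh randomness:
>
> 1. Draw each $\xi^i$ uniformly from the ball of radius $r$ about $0$.
> 2. With probability $\min\{1,h_kG(x_k,\xi)\}$, *jump*: set $x_{k+1}=x_k+r\zeta$, with $\zeta$ standard normal.
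> 3. Otherwise put $\beta=\min\{1,\|v(x_k)\|/\delta\}$ and
> $$x_{k+1}=x_k+h_k\bigl(\beta v(x_k)-\gamma\nabla L(x_k)-\gamma\nabla_xG(x_k,\xi)\bigr).$$

**Theorem 11.** *Let $\gamma,\delta,r>0$, and let $h_k>0$ satisfy $\sum h_k=\infty$ and $\sum h_k^2<\infty$. Put $t_k=\sum_{j<k}h_j$.*

*(a) Let $\bar x$ be any $r$-equilibrium and $\varepsilon>0$. If $x_0$ is sufficiently close to $\bar x$, then with probability at least $1-\varepsilon$ the iterates stay within $\varepsilon$ of $\bar x$, converge to an $r$-equilibrium, and satisfy $\|v(x_k)\|^2=o(1/t_k)$.*

*(b) From every start, the probability of converging to a point that is not an $r$-equilibrium is zero.*

*(c) If an $r$-equilibrium exists, then from every start, almost surely, either $x_k$ converges to an $r$-equilibrium or $\|x_k\|\to\infty$.*

## 5 Examples

**One degenerate player.** Consider
$$f=\phi\theta_0(1+\theta_1)-\phi^4+\theta_0^4+(\theta_1-\theta_2^2)^4+\theta_2^{12}.$$
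The origin is a strict equilibrium with $K_1=\{0\}$. By Theorem 5(b), consensus optimization converges locally to it. Simultaneous gradient ascent is unstable there, since $J$ has eigenvalues $\pm i$. Along $x=(0,0,\frac32t^2,t)$ we have
$$\|v\|=O(t^6),\qquad \langle v,x\rangle=\tfrac14t^8-12t^{12}.$$
Thus the error bound fails. The weak Minty condition $\langle v,x\rangle\le\rho\|v\|^2$ of [8] also fails for every $\rho$, and hence so do local monotonicity and cohypomonotonicity.

**An equilibrium among non-Nash stationary points.** For $f=(\phi-\theta)^2(2\theta^2-\phi^2)$, the origin is a strict equilibrium. Every other point of the diagonal is stationary and not Nash. A method that stops at stationary points therefore has wrong limits arbitrarily near the equilibrium. Algorithm 2 almost surely avoids them.

## 6 Discussion

The neighborhoods and the exponent $a$ depend on the game. A game-independent exponent is impossible for these iterations, as $f=\theta^{2m}$ shows. Theorem 11(c) relies on random exploration and carries no running-time guarantee. We do not settle the endpoint $\kappa=\frac12$ in Theorem 5(b). We also assume exact evaluations of a smooth objective, which leaves out ReLU networks and mini-batch noise.

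## 7 Related Work

Rates for consensus optimization are known for bilinear games and under conditions such as strong monotonicity or lower bounds on singular values [4, 9, 10, 11]. The closest local results with singular Jacobian are [2, 3] and [4, Appendix I]. They require the vector field to vanish along the singular directions, the situation of Theorem 5(c).

Methods that select local Nash equilibria in zero-sum games [12, 13] assume nondegenerate stationary points. For the larger class of local minimax points, Hu and Simchi-Levi [14] use gradients and comparisons to obtain local and almost sure global convergence, also under nondegeneracy. The recent work [15] makes isolated degenerate local minimax points attractive by a growing grid search, and its attainable limits are exactly the local minimax points. Our algorithms have fixed cost per iteration and come with rates. They are also stable at nonisolated equilibria, and Algorithm 2 selects Nash equilibria in general-sum games.

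Degree obstructions to stability are classical [16, 17]. Homological obstructions to global learning of first-order equilibria appear in [18]. Theorem 10 concerns local convergence to a single strict equilibrium.

Squared positive gains go back to Brown and von Neumann [19], and deviation-based merit functions to Nikaidô and Isoda [20]. Randomizing after observing regret is the idea of regret testing [21]. Łojasiewicz arguments for stochastic gradient descent appear, for example, in [22].

## 8 Conclusion

At isolated equilibria, consensus optimization tolerates arbitrary degeneracy of one player and can fail when both are degenerate. In analytic games a scalar damping factor repairs the failure, and random probes ensure that limits are Nash equilibria. For general smooth games, no memoryless rule provides such a repair.

---

# Supplementary Material: Proofs

The positive constants $c,C$ may change from line to line. Terms $o(\cdot)$ in deterministic estimates refer to $x\to\bar x$, with the game and all parameters fixed.

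## Smooth two-player games

**Proof of Lemma 1.** Let $H=\nabla^2f(\bar x)$, so that $J=\Sigma H$ and $K=\ker H$. If $Ju=0$, then $u^\top(J+J^\top)u=0$. Semidefiniteness gives $(J+J^\top)u=0$, hence $J^\top u=0$. The two kernels have equal dimension, so they coincide.

Since $J^\top=H\Sigma$, it follows that $\Sigma K=K$. This gives $K=K_1\oplus K_2$ and $\Sigma W=W$. Finally, $W$ is the range of both $J$ and $J^\top$, and it meets their kernel only in $0$. ∎

## Convergence theory

**Proof of Proposition 2.** (a) Zeros of $V$ are critical points, so $V>0$ on a punctured neighborhood of $\bar x$. Also $F(x)\to\bar x$ as $x\to\bar x$. Given a small $\rho$, choose $\eta<\rho$ with $F(B_\eta)\subset B_\rho$, where the balls are open and centered at $\bar x$. The neighborhood
$$\Bigl\{x\in B_\eta:\ V(x)<\min_{\eta\le\|y-\bar x\|\le\rho}V(y)\Bigr\}$$
is invariant. Its orbits satisfy $\sum\|\nabla V(x_k)\|^2<\infty$, so their only cluster point is $\bar x$.

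(b) Write $V_k=V(x_k)$. If $V_k=0$, the orbit is constant from then on. Otherwise, while the hypotheses apply, concavity gives
$$V_k^{1-\mu}-V_{k+1}^{1-\mu}\ge cV_k^{-\mu}\|\nabla V(x_k)\|^2\ge c\|x_{k+1}-x_k\|.$$
The path length from time $k$ onward is therefore at most $CV_k^{1-\mu}$. By induction, orbits starting sufficiently near $\bar x$ stay in any prescribed neighborhood and converge.

Moreover, $V_{k+1}\le V_k-cV_k^{2\mu}$. For $\mu=\frac12$ this is geometric decay. For $\mu>\frac12$, convexity gives $V_{k+1}^{1-2\mu}\ge V_k^{1-2\mu}+c$, so $V_k=O(k^{-1/(2\mu-1)})$. Since $1/(2\mu-1)=1+2a$, both bounds in (2) follow. ∎

**Proof of Lemma 3.** Split $W=W_1\oplus W_2$ according to the players. The Hessian $H$ is invertible on $W$, and $u^\top Hu\le0$ for $u\in W_1$. Put $Y=(I-tH)W_1$. For small $t>0$ we have $W=Y\oplus W_2$ and $t\|H\|\le1$. If $y=(I-tH)u$ with $0\ne u\in W_1$, then
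$$y^\top Hy=u^\top Hu-2t\|Hu\|^2+t^2(Hu)^\top H(Hu)\le-t\|Hu\|^2<0.$$
Hence $\nabla^2f$ is negative definite on $Y$ throughout a ball about $0$.

For small $z\in K_2$, write $\omega(z)=y+w$ with $y\in Y$ and $w\in W_2$. The function $s\mapsto f(z+\omega(z)-sy)$ is concave on $[0,1]$. Its derivative at $0$ vanishes because $y\perp K$. Therefore
$$\hat f(z)\ge f(z+w)\ge0,$$
since $z+w$ is a deviation of player 2 alone. The last inequality is strict if the equilibrium is strict and $z\ne0$. Exchanging the players and replacing $f$ by $-f$ proves the claim on $K_1$. ∎

**Proof of Lemma 4.** At $z+\omega(z)$ we have $v=\Sigma\nabla\hat f(z)$. Thus $\kappa_1<\frac12$ implies $\|\nabla_1\hat f\|\le\|\nabla_2\hat f\|$ near $0$, where $\nabla_i=P_i\nabla$.

Given a small $z=(u_1,u_2)\in K_1\oplus K_2$ and $\epsilon>0$, solve
$$\dot z_1=-u_1,\qquad \dot z_2=-\|u_1\|\frac{\nabla_2\hat f}{\|\nabla_2\hat f\|+\epsilon}$$
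on $[0,1]$, starting at $z$. The solution stays within distance $3\|z\|$ of $0$ and ends in $K_2$. With $b=\|\nabla_2\hat f\|$,
$$\frac{d}{dt}\hat f\le\|u_1\|\Bigl(b-\frac{b^2}{b+\epsilon}\Bigr)\le\epsilon\|u_1\|.$$
The final value is nonnegative by Lemma 3, so $\hat f(z)\ge-\epsilon\|u_1\|$. Let $\epsilon\to0$. ∎

**Proof of Theorem 5.** First suppose $\kappa<\frac12$. By symmetry assume $\kappa_1<t<\frac12$ for some $t$. Write
$$x=z+\omega(z)+e,\qquad z\in K,\quad e\in W,$$
and put
$$g=\nabla\hat f(z),\qquad m^2=\|g\|^2+\|e\|^2,\qquad V(x)=\hat f(z)+\|e\|^2.$$
Lemma 4 gives $V\ge0$. Continuity of $v'$ and $\omega'$ gives
$$v(x)=\Sigma g+Je+o(m),\qquad \nabla V(x)=g+2e+o(m).$$
In each expression the two leading terms are orthogonal. By Lemma 1, both $\|v\|$ and $\|\nabla V\|$ are therefore bounded above and below by positive multiples of $m$.

Since $J^\top\Sigma g=0$, we have
$$F(x)-x=h\Sigma g+h(I-\gamma J^\top)Je+o(m).$$
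Using $\omega'(0)=0$, the coordinates of $F(x)$ are
$$z^+=z+h\Sigma g+o(m),\qquad e^+=Me+o(m),\qquad M=I+h(I-\gamma J^\top)J.$$
For $u\in W$, the inequality $u^\top Ju\le0$ yields
$$\|Mu\|^2\le\|u\|^2-h\bigl(2\gamma-h(1+\gamma\|J\|)^2\bigr)\|Ju\|^2\le(1-c)\|u\|^2.$$
Furthermore,
$$g^\top\Sigma g=\|P_1g\|^2-\|P_2g\|^2\le-(1-2t)\|g\|^2.$$
As $\nabla^2\hat f(0)=0$, Taylor's formula now gives
$$V(F(x))\le V(x)-h(1-2t)\|g\|^2-c\|e\|^2+o(m^2)\le V(x)-cm^2.$$
Since $V(F(x))\ge0$, this also gives $\|v\|^2\le CV$. All three standing hypotheses of Proposition 2 hold.

(a) Near $0$, the critical points of $V$ are the zeros of $v$. Apply Proposition 2(a).

(b) The function $V$ is analytic, so Proposition 2(b) applies. If the equilibrium is strict, Lemma 3 gives $\hat f<0$ at small nonzero points of $K_1$. Lemma 4 then forces $K_1=\{0\}$. By Lemma 3 again, $\hat f>0$ at small nonzero points of $K$. Thus $0$ is the only nearby zero of $V$.

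(c) Let $y$ be a zero of $v$ nearest to $x$. The error bound gives $v(x)=J(x-y)+o(\|v(x)\|)$. The range of $J$ is $W$, so the projection of $v$ onto $K$ is $o(\|v\|)$. Hence $\kappa_1=\kappa_2=0$. At points with $e=0$ we have $v\in K$, which now forces $v=0$. Therefore $\hat f=0$ and $V=\|e\|^2$ near $0$. Proposition 2(b) applies with $\mu=\frac12$. ∎

**Proof of Proposition 6.** (a) Choose unit vectors in $K_1$ and $K_2$, with coordinates $a,b$. Let $x'=(\phi',\theta')$ be the component orthogonal to both. With $H=\Sigma J$ and $p$ as in (3), set
$$f=\tfrac12x'^\top Hx'-\|\phi'\|^4+\|\theta'\|^4+p(a,b).$$
The part depending on $x'$ is strictly concave-convex and has $0$ as its only stationary point. Also $p(a,0)=-a^6$ and $p(0,b)=b^6$. The origin is thus a strict isolated equilibrium with Jacobian $J$.

The iteration in $z=a+ib$ decouples. There $v=-6z^5$ and $L=18|z|^{10}$. The line $z=te^{i\pi/4}$ is invariant, with
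$$t^+=t(1+6ht^4-180h\gamma t^8).$$
If $t>0$ and $t^4\le1/(60\gamma)$, then $t^+\ge t(1+3ht^4)$. Every orbit starting on this segment leaves it.

(b) On $\mathbb R^3$, for $b>0$, take
$$f=\ell_1^2\ell_2^2,\qquad \ell_1=\theta_1,\qquad \ell_2=\sqrt{b^2+3}\,\phi-2\theta_1+b\theta_2.$$
Since $f\ge0$ and $f(\phi,0)=0$, the origin is a Nash equilibrium. Here $J=0$. Comparing the $\phi$ and $\theta_2$ derivatives gives
$$\kappa_1\le\frac{b^2+3}{2b^2+3},$$
which tends to $\frac12$ as $b\to\infty$.

We have $\nabla\ell_i^\top\Sigma\nabla\ell_i=-1$ and $\nabla\ell_1^\top\Sigma\nabla\ell_2=2$. The function $L$ is a homogeneous sextic in $\ell_1,\ell_2$. The iteration therefore induces a map of $s=\ell_1+\ell_2$ and $d=\ell_1-\ell_2$. On $T=\{0<s\le s_1,\ |d|\le s/2\}$ it reads
$$s^+=(1+\lambda)s+O(s^5),\qquad d^+=(1+3\lambda)d+O(s^5),\qquad \lambda=\tfrac h2(s^2-d^2)\ge\tfrac38hs^2.$$
For small $s_1$, we obtain $s^+\ge s+cs^3$ on $T$. We also obtain $\pm d^+>s^+/2$ on the sides $d=\pm s/2$.

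Suppose the iteration is locally convergent. For small $s_0>0$, all orbits from the segment $T\cap\{s=s_0\}$ then keep $s\le s_1$. If an arc of points on these orbits joins the two sides within $T$, its image contains another such arc, by the intermediate value theorem. Thus for every $k$ some orbit stays in $T$ for $k$ steps. This gives $s_1\ge s_0+kcs_0^3$ for all $k$, a contradiction. ∎

## Damped consensus optimization

We use the following classical fact [16]. If $0$ is an asymptotically stable fixed point of a continuous planar map $F$, then $x-F(x)$ has winding number $1$ on every sufficiently small circle about $0$.

**Proof of Proposition 8.** On small circles, $x-F(x)=-hA(x)v(x)$ is homotopic through nonvanishing fields to $-hA(0)v(x)$. Since $v=-6z^5$, its winding number is $\pm5$. ∎

**Proof of Theorem 9.** At a nonstationary point put $g=\nabla L$, $u=\alpha v$ and $w=u-\gamma g$. The definition of $\alpha$ gives
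$$\|u\|^2\le\alpha\|v\|^2\le\|g\|^2/\delta^2.\tag{4}$$
In particular $\|w\|\le C\|g\|$. Since $\nabla^2L(\bar x)=J^\top J$,
$$L(x+hw)-L(x)=h\,g^\top u-h\gamma\|g\|^2+\tfrac12h^2\|Jw\|^2+o(\|g\|^2).$$
Let $q=-u^\top Ju\ge0$. From (4), $v^\top Jv\le0$ and $\alpha\ge\alpha^2$, we obtain
$$g^\top u=\alpha v^\top Jv+o(\|g\|^2)\le-q+o(\|g\|^2),\qquad J^\top u=\alpha g+o(\|g\|).$$
Semidefiniteness gives $\|(J+J^\top)u\|^2\le4\|J\|q$. Writing $Jw=(J+J^\top)u-J^\top u-\gamma Jg$, we find
$$\tfrac12\|Jw\|^2\le4\|J\|q+(1+\gamma\|J\|)^2\|g\|^2+o(\|g\|^2).$$
Consequently,
$$L(x+hw)-L(x)\le-h(1-4h\|J\|)q-h\bigl(\gamma-h(1+\gamma\|J\|)^2\bigr)\|g\|^2+o(\|g\|^2).$$
Condition (1) implies $4h\|J\|\le1$, so the right side is at most $-c\|g\|^2$ near $\bar x$. Apply Proposition 2(b) to the analytic function $V=L$. If $J$ is invertible, then $\|\nabla L\|\ge c\|v\|$, and we may take $\mu=\frac12$. ∎

**Proof of Theorem 10.** We first construct a family of games and then choose one according to $\Phi$.

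*The family.* For $l\ge1$, let $A_l=\{4^{-l}\le\|x\|\le2\cdot4^{-l}\}$. Choose a closed disc $D_l$, with center $c_l$, in the interior of $A_l$ and disjoint from the axes. Let $u_l$ be smooth and supported in the interior of $D_l$, with $p+u_l$ having no critical point in $D_l$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For positive $\epsilon_l$ decreasing to $0$, define
$$\sigma(\rho)=\sum_l(\epsilon_l-\epsilon_{l+1})\chi(4^l\rho),\qquad f(x)=\sigma(\|x\|)p(x)+\sum_l\epsilon_lu_l(x).$$
Then $f=\epsilon_l(p+u_l)$ on $A_l$. The function $f$ is $C^\infty$ provided
$$\epsilon_l\bigl(\|\chi(4^l\|\cdot\|)\|_{C^l}+\|u_l\|_{C^l}\bigr)\le2^{-l}.\tag{5}$$
Because $\sigma(\rho)>0$ for $\rho>0$, the origin is a strict Nash equilibrium.

There is no other stationary point. In the discs this holds by construction. Elsewhere the radial derivative is $(\sigma'+6\sigma/\rho)p$. It vanishes only where $p=0$, and there $\nabla f=\sigma\nabla p\ne0$.

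Let $\mathcal J$ be the set of $m$-jets $(\nabla f,\dots,\nabla^mf)$ with nonzero first component.

*Case 1: for every compact $\mathcal C\subset\mathcal J$, the map $\Phi$ has no zero on $\epsilon\mathcal C$ for all small $\epsilon>0$.* Take $u_l=0$, let $S_l$ be the middle circle of $A_l$, and put
$$\mathcal C_l=\{(\nabla p(x),t\nabla^2p(x),\dots,t\nabla^mp(x)):x\in S_l,\ t\in[0,1]\}.$$
Choose the $\epsilon_l$ successively so that (5) holds and $\Phi$ has no zero on $\epsilon_l\mathcal C_l$. On $S_l$, the field $\Phi(j^mf)$ is then homotopic through nonvanishing fields to
$$\Phi(\epsilon_l\nabla p,0,\dots,0).$$
In complex notation $\nabla p=-6\bar z^5$, so this last field factors through $z\mapsto z^5$. Its winding number is divisible by $5$. Thus, for every $h>0$, the winding number of $x-F(x)$ differs from $1$ on arbitrarily small circles. Asymptotic stability would make $F$ continuous at the origin as well as elsewhere, contradicting the classical fact above.

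*Case 2: otherwise.* By compactness there are positive $t_i\to0$ and jets $j_i\to j_*\in\mathcal J$ with $\Phi(t_ij_i)=0$. Fix $l$. Let $Q$ be a polynomial with $j^mQ(c_l)=j_*$ and $Q(c_l)=p(c_l)$.

Both $Q$ and $p$ can be completed to positively oriented coordinate systems at $c_l$. Hence $Q=p\circ\tau$ near $c_l$, for an orientation-preserving local diffeomorphism $\tau$ fixing $c_l$. By the disc theorem [23], any such germ extends to a diffeomorphism of $D_l$ that is the identity near the boundary. The function $p\circ\tau$ then has no critical point in $D_l$.

Let $Q_i$ be the polynomial of degree at most $m$ that vanishes at $c_l$ and has jet $j_i-j_*$ there. Let $\eta$ be a smooth cutoff supported inside $D_l$ and equal to $1$ near $c_l$. Set
$$u_l=p\circ\tau-p+\eta Q_i,\qquad \epsilon_l=t_i.$$
As $i\to\infty$, all derivatives of $\eta Q_i$ tend to zero uniformly. For large $i$, therefore, $p+u_l$ has no critical point in $D_l$, condition (5) holds, and $\epsilon_l$ is smaller than its predecessors.

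By construction $j^mf(c_l)=t_ij_i$, so $c_l$ is a fixed point for every $h$. These nonstationary fixed points accumulate at the origin, which excludes local convergence. ∎

## Selecting Nash equilibria

We use two published results.

1. If a bounded function of $(x,\xi)$ on a product of closed balls has a subanalytic graph, its integral over $\xi$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [24].
2. Let $R\ge0$ be $C^1$ and definable in an o-minimal structure near a zero $\bar x$. There is a continuous concave $\psi$ on some $[0,\eta)$, with $\psi(0)=0$ and with continuous positive derivative on $(0,\eta)$, such that
$$\psi'(R(x))\|\nabla R(x)\|\ge1\tag{6}$$
at all nearby points with $R(x)>0$ [25, 26].

By continuing $\psi$ affinely beyond $\eta/2$, we may take it to be concave and increasing on $[0,\infty)$.

**Proof of Theorem 11.** Put $\bar G(x)=\mathbb E_\xi G(x,\xi)$ and $R=L+\bar G$. By continuity in $\xi$, the zeros of $\bar G$ are exactly the $r$-equilibria. These are stationary, so they are also exactly the zeros of $R$.

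On bounded sets, $\nabla_x(L+G)$ is Lipschitz uniformly in $\xi$, and $\|\nabla_x(L+G)\|^2\le C(L+G)$. Thus $\nabla R$ is locally Lipschitz. On bounded sets the direction $d=\beta v-\gamma\nabla_x(L+G)$ satisfies
$$\mathbb Ed=\beta v-\gamma\nabla R,\qquad \mathbb E\|d\|^2\le CR,\qquad \|\beta v\|\le2R/\delta.$$

(a) The function $G$ is built from analytic functions by maxima, sums and products. It is therefore subanalytic on compact products of balls, and the two cited results give (6). Concavity gives $R\psi'(R)\le\psi(R)$, hence $R\le\psi(R)\|\nabla R\|$. We can consequently choose a closed ball $B$ about $\bar x$, of radius at most $\varepsilon$, on which (6) applies and
$$R\le\|\nabla R\|,\qquad \|\beta v\|\le\tfrac\gamma2\|\nabla R\|.\tag{7}$$

Let $y_k$ be the process with the same start and probes but with jumps suppressed. It agrees with $x_k$ until the first jump. Let $\tau$ be its first exit time from $B$. Write $R_k=R(y_k)$, and write $\mathbb E_k$ for expectation conditional on the past before step $k$.

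One step from $B$ stays in a fixed bounded set. On $\{k<\tau\}$, Taylor's inequality thus gives
$$\mathbb E_kR_{k+1}\le(1+Ch_k^2)R_k-\tfrac\gamma2h_k\|\nabla R(y_k)\|^2.\tag{8}$$
Using the tangent bound for $\psi$ and then (6), we obtain
$$\mathbb E_k\psi(R_{k+1})\le(1+Ch_k^2)\psi(R_k)-\tfrac\gamma2h_k\|\nabla R(y_k)\|.$$
This also holds when $R_k=0$, since the process then does not move. As $\prod(1+Ch_k^2)<\infty$, summation for the stopped process yields
$$\mathbb E\sum_{k<\tau}h_kR_k\le\mathbb E\sum_{k<\tau}h_k\|\nabla R(y_k)\|\le C\psi(R_0).\tag{9}$$

By (7) and (9), each of the following is at most $C\psi(R_0)$:

- the expected total drift, $\mathbb E\sum_{k<\tau}h_k\|\mathbb E_kd_k\|$;
- the second moment of the martingale $\sum_{j<k\wedge\tau}h_j(d_j-\mathbb E_jd_j)$, uniformly in $k$;
- the probability of a jump before $\tau$, which is at most $\mathbb E\sum_{k<\tau}h_k\bar G(y_k)$.

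The first two bounds imply that $y_{k\wedge\tau}$ converges almost surely. By the inequalities of Markov and Doob, they also imply $\Pr(\tau<\infty)\to0$ as $x_0\to\bar x$. With probability tending to one, the actual iterates therefore never jump, stay in $B$, and converge.

For the rate, put $Y_k=t_kR_k\mathbf 1_{k<\tau}$. By (8),
$$\mathbb E_kY_{k+1}\le(1+Ch_k^2)\bigl(Y_k+h_kR_k\mathbf 1_{k<\tau}\bigr).$$
The additive terms are summable by (9), so the Robbins–Siegmund almost-supermartingale theorem shows that $Y_k$ converges almost surely. Its limit is zero, because $\sum_{k\ge1}h_kY_k/t_k<\infty$ whereas $\sum_{k\ge1}h_k/t_k=\infty$. Thus $R_k=o(1/t_k)$ on $\{\tau=\infty\}$. This proves the rate and shows that the limit is an $r$-equilibrium.

The probability bounds use only an upper bound on $\sum h_k^2$. They therefore hold uniformly over the time at which the process is started.

(b) Suppose $x_k\to x_*$ with $\bar G(x_*)>0$. For large $k$, the conditional probability of a jump of length at least $r$ equals
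$$h_k\bar G(x_k)\Pr(\|\zeta\|\ge1).$$
These probabilities have infinite sum. By the conditional Borel–Cantelli lemma, almost surely on this event there are infinitely many such jumps. This contradicts convergence.

(c) Let $Z\neq\emptyset$ be the closed set of $r$-equilibria, and let $E$ be the event of convergence to a point of $Z$. By (a), there is an open set $U\supset Z$ from which $E$ has probability at least $\frac12$, whatever the starting time.

Fix a closed ball $D$. We claim that, for large $k$, the probability of $E$ when started at time $k$ is bounded below uniformly on $D$. Only $D\setminus U$ needs attention. For small $\eta>0$, its closed $\eta$-neighborhood $D'$ is compact and disjoint from $Z$. On $D'$ we have $\bar G\ge c_1>0$ and $\|d\|\le C_1$, and $h_kG\le1$ for large $k$.

Starting at a large time $k$, take a block of steps whose sizes sum to a number in $[\eta/(2C_1),\eta/C_1]$. During this block the process stays in $D'$ until its first jump. A jump therefore occurs with probability at least
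$$1-\exp\bigl(-c_1\eta/(2C_1)\bigr).$$
A Gaussian jump from the compact set $D'$ lands in $U$ with probability bounded below. This proves the claim.

By Lévy's zero-one law, $\mathbb E_k\mathbf 1_E\to\mathbf 1_E$ almost surely. The claim thus implies that $E$ holds almost surely on the event that $D$ is visited infinitely often. Applying this to the balls of integer radius about the origin proves (c). ∎
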